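# Critical Angles Between Compressed Sparse Vectors: Sharp Recovery Guarantees Without the Restricted Isometry Property

Claude

*Autonomous unpublished manuscript*

*Abstract*—Chang and Wu bounded the angles between compressed sparse vectors in terms of the restricted isometry property (RIP). This paper asks the reverse question: if only the angles are known, exactly how much sparsity can be recovered? Among pairs $u,v$ whose supports together contain at most $N$ indices, let $\beta_N$ be the smallest angle between $\Phi u$ and $\Phi v$ over disjointly supported pairs, and let $\alpha_N$ be the smallest over orthogonal pairs. For each of the two angles we find in closed form the critical ratio $N/K$ above which basis pursuit recovers every $K$-sparse vector. For example, $\cos\beta_{2K}\le 3/5$ suffices once the columns are normalized, and no larger constant suffices, however the columns are scaled. For $\alpha_N$ the answer shows that the sharp RIP thresholds of Cai–Zhang and, asymptotically, Zhang–Li remain valid under a strictly weaker hypothesis. For Gaussian matrices this hypothesis reaches the Donoho–Tanner measurement size $2eK\log(p/K)$ by a union bound. Interference cancellation and orthogonal matching pursuit are also treated.

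*Index Terms:* Compressive sensing; achievable angles; basis pursuit; null space property; restricted isometry constant (RIC); orthogonal matching pursuit (OMP).

## I. INTRODUCTION

In compressive sensing, a $K$-sparse vector $x\in\mathbb R^p$ is to be found from $y=\Phi x$, where $\Phi\in\mathbb R^{m\times p}$ has columns $\phi_1,\dots,\phi_p$. The standard decoder is basis pursuit,

$$\min\|z\|_1\quad\text{subject to}\quad \Phi z=y. \tag{1.1}$$

Following [1], call $\Phi$ *$K$-good* if every $K$-sparse $x$ is the unique solution of (1.1). Guarantees are usually stated through the RIC $\delta_N$ [2]. This is the least $\delta$ such that

$$(1-\delta)\|z\|^2\le\|\Phi z\|^2\le(1+\delta)\|z\|^2 \tag{1.2}$$

for all $N$-sparse $z$, where $\|\cdot\|$ is the Euclidean norm. The sharp conditions of this type are $\delta_{tK}<\sqrt{1-1/t}$ for $t\ge4/3$ [3], [4], and $\delta_{tK}<t/(4-t)$ for $t<4/3$ [5].

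Chang and Wu [6] studied the angles $\angle(\Phi u,\Phi v)$ that (1.2) allows when the supports satisfy $|T_u\cup T_v|\le N$. They then converted their angle bounds back into an RIC in order to obtain recovery guarantees. It is natural to ask what the angles guarantee by themselves. For $2\le N\le p$, define

$$\begin{aligned}\beta_N&=\min\{\angle(\Phi u,\Phi v):\ T_u\cap T_v=\emptyset,\ |T_u\cup T_v|\le N\},\\ \alpha_N&=\min\{\angle(\Phi u,\Phi v):\ u\perp v,\ |T_u\cup T_v|\le N\},\end{aligned}\tag{1.3}$$

where $u,v\neq0$. Both angles are set to zero if some $N$ columns are dependent. Clearly $\alpha_N\le\beta_N\le\pi/2$.

Disjointly supported pairs are the ones that occur in the applications of [6]. The angle $\beta_N$ depends only on the lines spanned by the columns, and $\cos\beta_2$ is the coherence. A lower bound on $\beta_N$ is known to give recovery by greedy algorithms when $N/K$ is large enough [7], [8]. To our knowledge, the critical angle has not been determined for either quantity in (1.3). The contributions of this paper are the following.

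1. *Disjoint supports.* For $0<\beta<\pi/2$, put $r=\cot(\beta/2)$ and $r_*=(1+\sqrt5)/2$, and define

$$t_d(\beta)=\begin{cases}1+(r-1)^2,& r\ge r_*,\\ (r-1)(3r+1)/r^2,& r<r_*.\end{cases}\tag{1.4}$$

A matrix with unit-norm columns and $\beta_N\ge\beta$ is $K$-good if $N\ge t_d(\beta)K+3$. It need not be $K$-good if $N<t_d(\beta)(K-1)$. No other scaling of the columns lowers the ratio $t_d(\beta)$.

2. *Orthogonal pairs.* For $0<\alpha<\pi/2$, define

$$t_o(\alpha)=\begin{cases}1/\sin^2\alpha,&\alpha\le\pi/3,\\ 4\cos\alpha/(1+\cos\alpha),&\alpha>\pi/3.\end{cases}\tag{1.5}$$

Any matrix with $\alpha_N\ge\alpha$ is $K$-good if $N\ge t_o(\alpha)K+3$. It need not be $K$-good if $N<t_o(\alpha)K$. For $\alpha\le\pi/3$ the threshold is exactly $K=N\sin^2\alpha$.

3. *Applications.* Both angle bounds pass to the matrix obtained by interference cancellation. They give sharp or nearly sharp conditions for OMP. For Gaussian matrices, the test $K<N\sin^2\alpha_N$ attains the leading constant $2e$ of the strong threshold in [9].

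Section II sets up the formulation. Sections III and IV treat $\beta_N$ and $\alpha_N$, respectively. Section V compares the results with earlier work, Section VI gives the applications, and Section VII concludes. The proofs are collected in the appendix.

## II. ANGLE BASED FORMULATION

Throughout, $1\le K\le p$. We write $h_S$ for $h$ with its entries outside $S$ set to zero, and $e_i$ for the standard basis vectors. We call $z'$ a *sign change* of $z$ if $|z_i'|=|z_i|$ for all $i$.

*A. Angles as Ratios of Diagonals*

The vectors $\Phi(u+v)$ and $\Phi(u-v)$ are the diagonals of the parallelogram spanned by $\Phi u$ and $\Phi v$. For a given angle, the ratio of the diagonals is most extreme for a rhombus. This gives the following description.

***Lemma 2.1:*** Suppose that any $N$ columns of $\Phi$ are independent. Let $0<\psi\le\pi/2$ and $r=\cot(\psi/2)$.

(1) $\beta_N\ge\psi$ if and only if $\|\Phi z'\|\le r\|\Phi z\|$ for every $N$-sparse $z$ and every sign change $z'$ of $z$.

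(2) $\alpha_N\ge\psi$ if and only if every $N$-column submatrix of $\Phi$ has condition number at most $r$.

*[Proof]:* Appendix A. □

Part (2) is Wielandt's inequality together with its equality case; see [10]. It implies $\cos\alpha_N\le\delta_N$.

Nothing is lost by using right angles in (1.3). By [10, Thm. 3.1], the smallest angle $\alpha_{\min}$ achieved by pairs with $\angle(u,v)=\theta$ satisfies $\tan(\alpha_{\min}/2)=\tan(\alpha_N/2)\tan(\theta/2)$.

*B. Inequalities on a Single Support*

***Lemma 2.2:*** Let $\psi,r$ be as above, and let $|T_u\cup T_v|\le N$.

(1) Suppose that the columns have unit norm, $\beta_N\ge\psi$, and $T_u\cap T_v=\emptyset$. Then for $0\le\nu\le1$,

$$(1-\nu^2)\|u\|^2+\|\Phi(\nu u-v)\|^2\le r^2\|\Phi(u+v)\|^2. \tag{2.1}$$

Moreover,

$$r^{-2}\|u\|^2\le\|\Phi u\|^2\le r^2\|u\|^2. \tag{2.2}$$

(2) Suppose that $\alpha_N\ge\psi$ and $u\perp v$. Then

$$\|u\|\,|\langle\Phi u,\Phi v\rangle|\le\cot\psi\;\|v\|\,\|\Phi u\|^2. \tag{2.3}$$

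*[Proof]:* Appendix A. □

Inequality (2.2) is the classical estimate for unconditional bases, obtained from unbiased random signs. Inequality (2.3) is a form of the Kantorovich inequality. Inequality (2.1) uses *biased* signs, and the choice of the bias $\nu$ is what makes the results of Section III sharp.

*C. Null Space Formulation*

By [11, Thm. 4.5], $\Phi$ is $K$-good if and only if

$$\|h_S\|_1<\|h_{S^c}\|_1\quad\text{for all } h\in\ker\Phi\setminus\{0\},\ |S|=K. \tag{2.4}$$

Recovery is also stable and robust to noise [11, Thm. 4.22] if, for some $\rho<1$ and $C<\infty$,

$$\|h_S\|\le\rho\|h_{S^c}\|_1/\sqrt K+C\|\Phi h\|\quad\text{for all } h\in\mathbb R^p,\ |S|=K. \tag{2.5}$$

## III. THE CRITICAL ANGLE FOR DISJOINT SUPPORTS

Rescaling the columns changes (1.1) but does not change $\beta_N$, so a scaling has to be fixed. We use unit-norm columns. For a general matrix this amounts to minimizing $\sum_i\|\phi_i\||z_i|$.

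*A. Sufficient Condition*

***Theorem 3.1:*** Let $\Phi$ have unit-norm columns and $\beta_N\ge\beta$, where $0<\beta<\pi/2$. Put $r=\cot(\beta/2)$. Then $\Phi$ is $K$-good in each of the following cases.

*Case I:* $r\ge r_*$ and $N\ge t_d(\beta)K$.

*Case II:* $r<r_*$ and $N\ge t_d(\beta)K+3$.

Unless $N=t_d(\beta)K$, property (2.5) holds as well, with $C$ depending only on $\beta$.

*[Proof]:* Appendix B. □

The proof tests (2.1) on random supports that contain part of $S$ and part of $S^c$. In Case I the best support contains all of $S$. The golden ratio marks the point below which it is better to sample $S$ too.

*B. Sharpness*

***Theorem 3.2:*** If $N<t_d(\beta)(K-1)$, there is a matrix with unit-norm columns and $\beta_N\ge\beta$ that is not $K$-good.

*[Proof]:* Appendix C. □

The columns of this matrix are the vertices of two regular simplices that lie in orthogonal affine subspaces and share a centroid. In Case I, Theorems 3.1 and 3.2 leave only one value of $K$ undecided for each $N$ and $\beta$.

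One might hope to do better by choosing the column weights after inspecting $\Phi$. In the worst case this is impossible.

***Theorem 3.3:*** Let $0<t_0<t_d(\beta)$. For infinitely many $K$, with $N=\lfloor t_0K\rfloor$, there is a matrix $\Phi$ with $\beta_N\ge\beta$ such that $\Phi D$ is not $K$-good for any invertible diagonal $D$.

*[Proof]:* Appendix D. □

## IV. THE CRITICAL ANGLE FOR ORTHOGONAL PAIRS

No normalization is assumed in this section.

*A. Sufficient Conditions*

***Theorem 4.1:*** If

$$K<N\sin^2\alpha_N, \tag{4.1}$$

then $\Phi$ is $K$-good. Moreover, (2.5) holds with $\rho=\sqrt{K/(N-K)}\,\cot\alpha_N$, and with $1/C$ equal to the least singular value among the $N$-column submatrices.

*[Proof]:* Appendix E. □

For angles above $\pi/3$ a smaller ratio $N/K$ suffices. The difficulty here is that the proof has to average over many supports, while Lemma 2.1 provides no common scale for them. Reserving one index allows neighboring supports to be compared, and this turns out to be enough.

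***Theorem 4.2:*** Let $\alpha_N\ge\alpha$, where $\pi/3<\alpha<\pi/2$. If $N\ge t_o(\alpha)K+3$, then $\Phi$ is $K$-good.

*[Proof]:* Appendix F. □

*B. Sharpness*

***Theorem 4.3:*** Let $0<\alpha<\pi/2$. If $N<t_o(\alpha)K$, there is a matrix with $\alpha_N\ge\alpha$ that is not $K$-good.

*[Proof]:* Appendix G. □

Thus, for every pair of integers with $N\ge4K/3$, the critical value of $\alpha_N$ is exactly $\arcsin\sqrt{K/N}$. As in [3], [4], sharpness refers to matrices of unrestricted size.

## V. DISCUSSIONS

*A. Connection to Previous Works*

The bounds in [6], [10] and [12] run from lengths to angles. The closest work in the opposite direction is that of Livshitz and Temlyakov [7], [8]. Their $(N,N)$-unconditionality constant equals $1/\sin\beta_N$. They show that OMP succeeds after a number of iterations proportional to $K$, with an unspecified constant depending on this quantity, provided that $N$ is correspondingly large.

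For basis pursuit, existing theorems can be applied to $\beta_N$ through (2.2).

- After scaling, (2.2) gives $\delta_N\le(r^4-1)/(r^4+1)$. The theorem of Cai and Zhang [3] then requires $N/K>(r^2+r^{-2})^2/4$.
- The result of Lecué and Mendelson [13, Thm. B] requires $N/K$ slightly above $4r^2$.

The true threshold for $r\ge r_*$ is $1+(r-1)^2$. Like [13], our proof samples $h_{S^c}$ by Maurey's empirical method.

For $\alpha_N$, the substitution $\cos\alpha=\delta$ turns (1.5) into the RIP thresholds of [3] and [5]. Since $\cos\alpha_N\le\delta_N$, Theorem 4.1 contains the sparse recovery condition of [3]. Theorem 4.2 contains that of [5], up to the additive constant $3$. We use the polytope lemma and the splitting of $h$ from [3]. Averaging over subsets of $S$ also underlies [5].

The angle hypothesis is strictly weaker than the RIP hypothesis. Let $J$ be the $N\times N$ all-ones matrix, and take

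$$\Phi^T\Phi=\big(I+(r^2-1)J/N\big)\oplus\big(I-(1-r^{-2})J/N\big). \tag{5.1}$$

On $N$ indices, of which $lN$ lie in the first block, the extreme eigenvalues are $1+l(r^2-1)$ and $r^{-2}(1+l(r^2-1))$. Hence $\cot(\alpha_N/2)=r$, whereas every multiple of $\Phi$ has $\delta_N\ge(r^4-1)/(r^4+1)$. To make the example underdetermined, adjoin a wide matrix with small RIC as a third diagonal block. This changes $\alpha_N$ as little as desired.

*B. Special Case $N=2K$*

Since $t_d(\beta)=2$ at $r=2$, and $t_o(\pi/4)=2$, we obtain the following.

***Corollary 5.1:*** A matrix is $K$-good if $\alpha_{2K}>45^\circ$. A matrix with unit-norm columns is $K$-good if

$$\beta_{2K}\ge\arccos(3/5)\approx53.1^\circ.$$

The first angle cannot be lowered for any $K$. The second cannot be replaced by a smaller angle that works for all $K$, even if the columns may be rescaled freely. □

For comparison, the route through (2.2) and $\delta_{2K}<1/\sqrt2$ needs $\beta_{2K}>\arccos(\sqrt2-1)\approx65.5^\circ$. By (5.1), the condition $\alpha_{2K}>45^\circ$ covers matrices all of whose multiples have $\delta_{2K}>0.94$.

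## VI. APPLICATIONS

*A. Compressed-Domain Interference Cancellation*

Let $T_I$ be the support of the interference, with $|T_I|\le N-2$. Let $P$ be the orthogonal projection onto the complement of the span of $\{\phi_i\}_{i\in T_I}$. Let $\Psi$ consist of the columns of $P\Phi$ outside $T_I$. The RIC bound for $\Psi$ in [6] is larger than that of $\Phi$. The angles suffer no such loss.

***Theorem 6.1:*** $\alpha_{N-|T_I|}(\Psi)\ge\alpha_N(\Phi)$ and $\beta_{N-|T_I|}(\Psi)\ge\beta_N(\Phi)$.

*[Proof]:* Appendix H. □

The first inequality also follows from eigenvalue interlacing for Schur complements. The second is unaffected when the projected columns are renormalized. Hence Theorems 3.1, 4.1 and 4.2 all apply after cancellation, with $N-|T_I|$ in place of $N$.

*B. Angle-Based Analysis of OMP*

***Theorem 6.2:*** OMP recovers every $K$-sparse vector within $K$ iterations under either of the following conditions.

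(1) $\cos\alpha_{K+1}<1/\sqrt{K+1}$.

(2) The columns have unit norm and $\cot(\beta_{K+1}/2)<1+1/\sqrt K$.

For $K\ge2$, there is a matrix with unit-norm columns and $\cot(\beta_{K+1}/2)\le1+1/\sqrt{K-1}$ on which the first iteration can select a wrong index.

*[Proof]:* Appendix I. □

Condition (1) is (4.1) with $N=K+1$. It weakens Mo's sharp condition $\delta_{K+1}<1/\sqrt{K+1}$ [14]. Mo's counterexample shows that the constant in (1) is optimal.

*C. Gaussian Sensing Matrices*

***Theorem 6.3:*** Let $\Phi$ have independent standard Gaussian entries. Fix $0<\alpha<\pi/2$ and $\varepsilon>0$. If $p/N\to\infty$ and

$$m\ge(1+\varepsilon)\frac{N\log(p/N)}{\log(1/\sin\alpha)}, \tag{6.1}$$

then $\alpha_N\ge\alpha$ with probability tending to one.

*[Proof]:* Appendix J. □

Take $\sin^2\alpha=1/e$ and $N=\lfloor eK\rfloor+1$, and let $K$ and $p/K$ tend to infinity. Then (4.1) holds with high probability once

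$$m\ge(2e+\varepsilon)K\log(p/K).$$

The constant $2e$ is due to Donoho and Tanner [9], who obtained it by counting faces of polytopes. The point here is that a condition on individual submatrices reaches it, whereas RIP analyses give considerably more measurements [15].

Even with $N=2K$, any constant above $4/\log2\approx5.77$ suffices. For fixed $K$ and the usual variance $1/m$, the condition $\delta_{2K}<1/\sqrt2$ needs the constant $23.2$ [16]. Part of that gap comes from fixing the variance.

## VII. CONCLUSIONS

The angles between compressed sparse vectors are recovery certificates in their own right, and their critical values are given by (1.4) and (1.5). Disjoint supports lead to a new threshold curve, which no column scaling can improve. Orthogonal pairs lead to the sharp RIP curve under a weaker hypothesis, and this weakening suffices to reach the Donoho–Tanner constant. The critical ratios are determined for all angles. We have not determined the optimal additive constants in Theorems 3.1 and 4.2.

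## APPENDIX: SUPPORTING TECHNICAL PROOFS

The functions $t_d$ and $t_o$ are continuous decreasing bijections from $(0,\pi/2)$ onto $(0,\infty)$. We specify examples by positive semidefinite quadratic forms, since every such form equals $\|\Phi z\|^2$ for some $\Phi$. Two lemmas are used repeatedly.

***Lemma A.1 ([3, Lemma 1.1]):*** Let $L$ be a positive integer. If $\|w\|_\infty\le\theta$ and $\|w\|_1\le L\theta$, then $w$ is a convex combination of $L$-sparse vectors $v$ with $T_v\subseteq T_w$ and $\|v\|_\infty\le\theta$. In particular, for any $x$, one of these vectors satisfies $\langle\Phi x,\Phi v\rangle\le\langle\Phi x,\Phi w\rangle$.

For $z=(z_1,z_2)\in\mathbb R^K\times\mathbb R^M$, let $\sigma_1$ and $\sigma_2$ be the sums of the entries of $z_1$ and $z_2$. For $0<a<1$, put

$$q(z)=a(\sigma_1+\sigma_2)^2-\sigma_1^2,\qquad W(z)=K\|z_1\|^2+(K-1)\|z_2\|^2.$$

***Lemma A.2:*** Let $K\ge2$, $r=\cot(\beta/2)>1$ and $t=t_d(\beta)$. Set $a=1/r$ if $r\ge r_*$, and $a=r/(r+1)$ otherwise. If $z$ has at most $t(K-1)$ nonzero entries and $z'$ is a sign change of $z$, then

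$$\Delta:=q(z')-r^2q(z)\le(r^2-1)W(z).$$

*[Proof]:* Normalize so that $\|z_1\|_1=\xi$ and $\|z_2\|_1=1-\xi$. Put $s=|T_{z_1}|/K\le1$ and $l=|T_{z_2}|/(K-1)$, so that $s+l\le t$. With the convention $0/0=0$, Cauchy–Schwarz gives

$$W\ge\xi^2/s+(1-\xi)^2/l\ge1/t. \tag{A.1}$$

The form $q$ is concave in $\sigma_1$, and $|\sigma_1|\le\xi$. Hence $q(z)\ge a(2\xi-1)_+^2-\xi^2$. Maximizing over all real $\sigma_1$ gives $q(z')\le a(1-\xi)^2/(1-a)$. Therefore

$$\Delta\le F(\xi):=r^2\xi^2-r^2a(2\xi-1)_+^2+\frac{a}{1-a}(1-\xi)^2. \tag{A.2}$$

We also have

$$\Delta\le F(\xi_0)\quad\text{whenever }\xi\le\xi_0\le1/2. \tag{A.3}$$

To see this, let $y=|\sigma_1(z')|\le\xi$ and $y_0=y+\xi_0-\xi$. Then

$$q(z')\le\big[a(y_0+1-\xi_0)^2-y_0^2\big]+(y_0^2-y^2)\le\frac{a(1-\xi_0)^2}{1-a}+\xi_0^2-\xi^2.$$

Adding $-r^2q(z)\le r^2\xi^2$ and using $r>1$ gives (A.3).

*Suppose $r<r_*$.* For $\zeta\ge1/2$, expansion shows that

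$$\frac{r^2-1}{t}-F(\zeta)=\frac{r(r-1)}{(r+1)(3r+1)}\big((3r+1)\zeta-2r-1\big)^2\ge0.$$

Take $\zeta=\max\{\xi,1/2\}$ and apply (A.1)–(A.3).

*Suppose $r\ge r_*$.* For $a=1/r$, with any $r>1$, and for $0\le\zeta\le1$,

$$F(\zeta)\le(r^2-1)\Big(\zeta^2+\frac{(1-\zeta)^2}{(r-1)^2}\Big). \tag{A.4}$$

Indeed, the right side minus the left side equals $((2r-1)\zeta-r)^2/(r-1)$ for $\zeta\ge1/2$. It equals $r(1-\zeta)^2/(r-1)-\zeta^2\ge0$ for $\zeta\le1/2$.

If $\xi\ge1/t$, the function $\xi^2/s+(1-\xi)^2/(t-s)$ decreases on $0<s\le1$. So $W\ge\xi^2+(1-\xi)^2/(t-1)$. Since $t-1=(r-1)^2$, the claim follows from (A.2) and (A.4).

If $\xi<1/t$, it suffices to show $\Delta\le F(1/t)$, because (A.4) and (A.1) give $F(1/t)\le(r^2-1)/t\le(r^2-1)W$. For $t\ge2$ this is (A.3). For $t<2$ we have $\Delta\le F(\max\{\xi,1/2\})$. On $[1/2,1/t]$ the derivative $F'$ is affine, with

$$F'(1/2)=r^2-\frac1{r-1}>0,\qquad F'(1/t)=\frac2t(2r-1)(r^2-r-1)\ge0.$$

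So $F$ is nondecreasing on this interval, and $\Delta\le F(1/t)$. □

*A. Proofs of Lemmas 2.1 and 2.2*

Write $z'=u+v$ and $z=u-v$. Then $z'$ is a sign change of $z$ exactly when $T_u\cap T_v=\emptyset$, and $\|z'\|=\|z\|$ exactly when $u\perp v$. Since $\cos\psi=(r^2-1)/(r^2+1)$, the inequality $\|\Phi z'\|\le r\|\Phi z\|$ is equivalent to

$$2\langle\Phi u,\Phi v\rangle\le\cos\psi\,(\|\Phi u\|^2+\|\Phi v\|^2).$$

For nonzero $u,v$, this holds for all positive multiples of $u$ if and only if $\angle(\Phi u,\Phi v)\ge\psi$. Lemma 2.1 follows.

For (2.1), obtain $\tilde u$ by multiplying the entries of $u$ by independent signs of mean $\nu$. Then $\tilde u-v$ is a sign change of $u+v$, and $\mathbb E\|\Phi(\tilde u-v)\|^2$ equals the left side of (2.1). For (2.2), take $\nu=0$ and average the inequalities $r^{-2}\|\Phi\tilde u\|^2\le\|\Phi u\|^2\le r^2\|\Phi\tilde u\|^2$.

For (2.3), we may take $u,v$ to be unit vectors. Let $a=\|\Phi u\|^2$, $c=\langle\Phi u,\Phi v\rangle$ and $y=a+\|\Phi v\|^2$. The Gram matrix of $\Phi u,\Phi v$ has eigenvalue ratio at most $r^2$. Its determinant $ay-a^2-c^2$ is therefore at least $y^2\sin^2\psi/4$. Thus

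$$a^2+c^2\le ay-\tfrac14y^2\sin^2\psi\le a^2/\sin^2\psi,$$

which gives $|c|\le a\cot\psi$. □

*B. Proof of Theorem 3.1*

Put $t=t_d(\beta)$, and choose parameters as follows.

| | $\nu$ | $\tau$ | $s$ | $l$ |
|---|---|---|---|---|
| Case I | $1/r$ | $(r-1)/r$ | $1$ | $(r-1)^2$ |
| Case II | $r^2/(2r+1)$ | $r/(2r+1)$ | $(r-1)(2r+1)/r^2$ | $(r-1)/r$ |

Let $b=r^2-\nu^2$ and $d=r^2-1$. In both cases $0<\nu<1$ and $0<s\le1$, and

$$s+l=t,\qquad \nu+\tau=r(1-\tau),\qquad b=d\Big(\frac1s+\frac{\tau^2}{l}\Big). \tag{A.5}$$

In Case II we also have $sb/d=1+\tau<3/2$. Set $n=\min\{K,\lceil sK+3/2\rceil\}$ and $L=N-n$. The hypotheses give $L\ge lK>0$, and $L>lK$ unless $N=tK$.

Fix $h$ and $S$ with $|S|=K$. Write $x=h_S$ and $w=h_{S^c}$. We define two independent random vectors.

First, let $u=(K/n)x_A$, where $A$ is a uniformly random $n$-subset of $S$. Then $\mathbb Eu=x$ and $\mathbb E\|u\|^2=(K/n)\|x\|^2$. The variance $V_u=\mathbb E\|\Phi(u-x)\|^2$ vanishes if $n=K$. Otherwise

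$$V_u=\frac{K-n}{n(K-1)}\big(K\|x\|^2-\|\Phi x\|^2\big)\le\Big(\frac{K+1}{n}-1\Big)\|x\|^2.$$

Second, let $v$ be the average of $L$ independent vectors, each equal to $\|w\|_1\operatorname{sgn}(w_i)e_i$ with probability $|w_i|/\|w\|_1$. Set $v=0$ if $w=0$. Then $\mathbb Ev=w$ and

$$V_v=\mathbb E\|\Phi(v-w)\|^2=(\|w\|_1^2-\|\Phi w\|^2)/L.$$

The vectors $u$ and $\tau v$ have disjoint supports of total size at most $N$. Apply (2.1) to them and take expectations:

$$(b-d)\frac Kn\|x\|^2-bV_u\le d\tau^2V_v+r^2\|\Phi(x+\tau w)\|^2-\|\Phi(\nu x-\tau w)\|^2. \tag{A.6}$$

If $n=K$, the left side equals $(b-d)\|x\|^2$. If $n<K$, it is at least $(b-(dK+b)/n)\|x\|^2$, and we are in Case II with $n\ge sK+sb/d$. Either way, the left side is at least

$$(b-d/s)\|x\|^2=(d\tau^2/l)\|x\|^2.$$

On the right side, (A.5) gives

$$x+\tau w=(1-\tau)x+\tau h,\qquad \nu x-\tau w=r(1-\tau)x-\tau h.$$

The terms in $\|\Phi x\|^2$ therefore cancel, and the last two terms of (A.6) together equal

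$$2r(r+1)\tau(1-\tau)\langle\Phi x,\Phi h\rangle+d\tau^2\|\Phi h\|^2.$$

Dividing by $d\tau^2/l$, we obtain

$$\|x\|^2\le\frac lL\big(\|w\|_1^2-\|\Phi w\|^2\big)+C_1\|\Phi x\|\|\Phi h\|+l\|\Phi h\|^2, \tag{A.7}$$

where $C_1$ depends only on $r$.

Now let $h\in\ker\Phi\setminus\{0\}$. If $x=0$, then (2.4) is trivial. Otherwise (A.7) gives

$$0<\|x\|_1^2\le K\|x\|^2\le\frac{lK}{L}\big(\|w\|_1^2-\|\Phi x\|^2\big).$$

In Case I we have $lK\le L$, and $\Phi x\ne0$ because $K\le N$. In Case II we have $lK<L$. In both cases (2.4) follows.

For general $h$, split $x$ into $\lceil K/N\rceil$ pieces that are $N$-sparse. By (2.2), $\|\Phi x\|\le r\sqrt{1+1/t}\,\|x\|$. Substituting this in (A.7) and solving the quadratic inequality gives (2.5), with $\rho=\sqrt{lK/L}$ and $C=\sqrt l+C_1r\sqrt{1+1/t}$. □

*C. Proof of Theorem 3.2*

Choose $\beta_0>\beta$ with $t_d(\beta_0)=N/(K-1)$. Put $r_0=\cot(\beta_0/2)$, and take $a$ from Lemma A.2 for $\beta_0$. The form

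$$Q(z)=q(z)+W(z)=a(\sigma_1+\sigma_2)^2+(K\|z_1\|^2-\sigma_1^2)+(K-1)\|z_2\|^2 \tag{A.8}$$

is positive definite. Lemma A.2 gives $Q(z')\le r_0^2Q(z)$ for all sign changes of $N$-sparse vectors.

Define $Q_M$ by replacing the last term of (A.8) with

$$\frac{K-1}{M-1}\big(M\|z_2\|^2-\sigma_2^2\big).$$

This form is positive semidefinite, and all its diagonal entries equal $a+K-1$. Hence $\|\Phi z\|^2=Q_M(z)/(a+K-1)$ defines a matrix with unit-norm columns.

For $M>N$ and $N$-sparse $z$,

$$\frac{M-N}{M-1}Q(z)\le Q_M(z)\le\frac M{M-1}Q(z).$$

By Lemma 2.1, $\cot^2(\beta_N/2)\le r_0^2M/(M-N)$. So $\beta_N\ge\beta$ for large $M$. The vector $h=(\mathbf 1/K,-\mathbf 1/M)$ lies in $\ker\Phi$ and violates (2.4). □

*D. Proof of Theorem 3.3*

We superpose many copies of the previous pattern, so that every index occurs on both sides of (2.4).

Choose $\beta_0>\beta$ with $t_d(\beta_0)>t_0$, and let $r_0$ and $a$ correspond to $\beta_0$. Let $n\ge2$ be a power of two and $H$ an $n\times n$ Hadamard matrix. Put $K=ng$ and $M=(n-1)K$, with $g$ so large that $N\le t_d(\beta_0)(K-1)$.

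Index the columns by $(i,k,y)\in[n]\times[n]\times[g]^n$, where $[n]=\{1,\dots,n\}$. For each $j\in[n]$ and each line $\Gamma\subset[g]^n$ parallel to the $j$th axis, form the *block* $B=[n]\times[n]\times\Gamma$. Its *head* consists of the $K$ indices with $i=j$, and its *tail* consists of the other $M$ indices. Each index lies in exactly one head and $n-1$ tails. Two distinct blocks share at most $n^2$ indices.

Let $f_1^B$ and $f_2^B$ have entries $H_{jk}$ on the head and the tail of $B$, respectively, and zeros elsewhere. All these vectors are mutually orthogonal. For equal $j$ their supports are disjoint, and for different $j$ the rows of $H$ are orthogonal. With $\sigma_1^B=\langle f_1^B,z\rangle$ and $\sigma_2^B=\langle f_2^B,z\rangle$, define

$$E_B(z)=\frac{a(\sigma_1^B+\sigma_2^B)^2-(\sigma_1^B)^2}{K}-\frac{(\sigma_2^B)^2}{M},\qquad Q(z)=\|z\|^2+\sum_BE_B(z).$$

By Bessel's inequality $Q$ is positive semidefinite, so $Q(z)=\|\Phi z\|^2$ for some $\Phi$. Each vector $h^B=f_1^B/K-f_2^B/M$ lies in $\ker\Phi$.

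*No scaling works.* The vectors $D^{-1}h^B$ lie in $\ker\Phi D$. For each $B$, take the $\ell_1$ norm of $D^{-1}h^B$ on the head minus its $\ell_1$ norm on the tail. The sum of these differences over $B$ is

$$\sum_\iota|D_{\iota\iota}|^{-1}\Big(\frac1K-\frac{n-1}M\Big)=0.$$

Hence some $D^{-1}h^B$ violates (2.4).

*The angle.* Let $z$ be $N$-sparse and let $z'$ be a sign change of $z$. The implied constants below depend only on $n$, $t_0$ and $r_0$.

Call $B$ *heavy* if $|B\cap T_z|\ge K^{2/3}$. There are at most $nN/K^{2/3}=O(K^{1/3})$ heavy blocks. So the set $R$ of indices that lie in two or more heavy blocks has size $O(K^{2/3})$. Put $\tilde z_B=z_{B\setminus R}$ for heavy $B$, and $\tilde z_B=0$ otherwise. The vectors $\tilde z_B$ have disjoint supports.

Each $z_B-\tilde z_B$ has $O(K^{2/3})$ nonzero entries. Consequently

$$|E_B(z)-E_B(\tilde z_B)|=O(K^{-1})\|z_B\|_1\|z_B-\tilde z_B\|_1=O(K^{-1/6})\|z_B\|^2,$$

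and likewise for $z'$. After absorbing the signs $H_{jk}$, Lemma A.2 gives

$$E_B(\tilde z'_B)-r_0^2E_B(\tilde z_B)\le(r_0^2-1+r_0^2N/M)\|\tilde z_B\|^2.$$

Sum over $B$, using $\sum_B\|z_B\|^2=n\|z\|^2$ and $\sum_B\|\tilde z_B\|^2\le\|z\|^2$. The result is

$$Q(z')\le r_0^2Q(z)+\varepsilon\|z\|^2,\qquad\varepsilon=\frac{r_0^2t_0}{n-1}+O(K^{-1/6}). \tag{A.9}$$

Taking first $n$ and then $g$ large makes $\varepsilon$ as small as desired.

The diagonal entries of $Q$ are at least $1-2/K$. Averaging (A.9) over all sign changes therefore gives $\|z\|^2\le2r_0^2Q(z)$ once $\varepsilon+2/K\le1/2$. Thus any $N$ columns are independent, and $Q(z')\le(1+2\varepsilon)r_0^2Q(z)$. Lemma 2.1 yields $\beta_N\ge\beta$ for small $\varepsilon$. □

*E. Proof of Theorem 4.1*

Fix $h$ and $S$ with $|S|=K$. Put $L=N-K$ and $\theta=\|h_{S^c}\|_1/L$. The set $U=\{i\notin S:|h_i|>\theta\}$ has fewer than $L$ elements. Let $x=h_{S\cup U}$ and $w=h-x$. We may assume $x\ne0$.

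We have $\|w\|_\infty\le\theta$ and $\|w\|_1\le(L-|U|)\theta$. Lemma A.1 gives an $(L-|U|)$-sparse vector $v$, supported outside $S\cup U$, with $\|v\|\le\theta\sqrt L$ and

$$\|\Phi x\|^2\le\langle\Phi x,\Phi h\rangle-\langle\Phi x,\Phi v\rangle.$$

Since $|T_x\cup T_v|\le N$, inequality (2.3) yields

$$\|\Phi x\|^2\le\|\Phi x\|\|\Phi h\|+\theta\sqrt L\,\cot\alpha_N\,\frac{\|\Phi x\|^2}{\|x\|}.$$

Multiply by $\|x\|/\|\Phi x\|^2$, and use $\|h_S\|\le\|x\|\le C\|\Phi x\|$. This gives (2.5). Condition (4.1) is equivalent to $\rho<1$, so (2.4) follows. □

*F. Proof of Theorem 4.2*

Theorem 4.1 covers $K=1$, so let $K\ge2$. Put $r=\cot(\alpha/2)$ and $t=t_o(\alpha)=2(1-r^{-2})<4/3$. Set

$$n=\max\{2,\lceil3tK/4\rceil\},\qquad L=\lfloor tK/4\rfloor+1.$$

Then $n,L\le K$ and $n+L<tK+3\le N$. In particular, $n+L+1\le N$.

Suppose that (2.4) fails for some $h$. We may take $S$ to index the $K$ largest entries of $h$ in modulus. With $x=h_S\neq0$ and $w=h_{S^c}$, we have $\|w\|_1\le\|x\|_1$ and $\|w\|_\infty\le\|x\|_1/L$. Lemma A.1 gives an $L$-sparse $v$, supported outside $S$, with

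$$\|v\|^2\le(K/L)\|x\|^2,\qquad\|\Phi x\|^2+\langle\Phi x,\Phi v\rangle\le0. \tag{A.10}$$

*A common scale.* Let $(i_1,\dots,i_n)$ be a uniformly random tuple of distinct elements of $S$, and let $A$ be the set of its entries. Let $\lambda_A$ and $\Lambda_A$ be the least and greatest eigenvalues of the Gram matrix of the columns in $A\cup T_v$.

For $i,j\in S$, the transposition of $i$ and $j$ maps the sets $A\ni i$ bijectively onto the sets $A'\ni j$. Moreover, $|A\cup A'\cup T_v|\le N$. Lemma 2.1 therefore gives $\Lambda_{A'}\le r^2\lambda_A$. With $\lambda=\min_i\mathbb E[\lambda_A\mid i\in A]>0$, we obtain

$$\mathbb E[\lambda_A\mid j\in A]\ge\lambda,\qquad\mathbb E[\Lambda_A\mid j\in A]\le r^2\lambda\qquad(j\in S). \tag{A.11}$$

Averaging over $j$ gives the same bounds for $\mathbb E\lambda_A$ and $\mathbb E\Lambda_A$.

*Two test vectors.* Let $c=(3K/n)\mathbf 1\in\mathbb R^n$. Choose $c'\in\mathbb R^n$ with entry sum $K$ and $\|c'\|^2=9K^2/n-8K$. This is possible because $n\ge2$ and $9K^2/n-8K\ge K^2/n$. Put

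$$u=\sum_kc_kx_{i_k}e_{i_k},\qquad u'=\sum_kc'_kx_{i_k}e_{i_k}.$$

Their means are $3x$ and $x$. In both vectors, the random factors multiplying the $K$ entries of $x$ are exchangeable, have a constant sum, and have variance $9K/n-9$. Hence $u$ and $u'$ have the same covariance matrix. By (A.10),

$$\begin{aligned}\mathbb E\|\Phi(u+v)\|^2-\mathbb E\|\Phi(u'-v)\|^2&=\|\Phi(3x+v)\|^2-\|\Phi(x-v)\|^2\\&=8\big(\|\Phi x\|^2+\langle\Phi x,\Phi v\rangle\big)\le0.\end{aligned}$$

Let $Y=(9K/n)\|x\|^2+\|v\|^2$. We have $\mathbb E[\|u\|^2\mid A]=\|c\|^2\|x_A\|^2/n$, and similarly for $u'$. So (A.11) gives

$$\lambda Y\le\mathbb E\|\Phi(u+v)\|^2\le\mathbb E\|\Phi(u'-v)\|^2\le r^2\lambda(Y-8\|x\|^2).$$

Thus $16\|x\|^2\le tY$. But $Y\le(9K/n+K/L)\|x\|^2<16\|x\|^2/t$, a contradiction. □

*G. Proof of Theorem 4.3*

Put $t=N/K$, and define $\psi>\alpha$ by $t_o(\psi)=t$.

If $t\le4/3$, take $\|\Phi z\|^2=\|z\|^2-(\sum_iz_i)^2/(2K)$ on $\mathbb R^{2K}$. On any $N$ indices the eigenvalues are $1$ and $1-t/2=\tan^2(\psi/2)$, so $\alpha_N=\psi$. The kernel vector $\mathbf 1$ violates (2.4).

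If $t>4/3$, then $\sin^2\psi=1/t$ and $\omega=\cos\psi>1/2$. Put $\kappa=\cot^2(\psi/2)=(1+\omega)/(1-\omega)>3$. On $\mathbb R^K\times\mathbb R^M$, let

$$Q(z)=\frac{(\sigma_1+\sigma_2)^2}{N}+\frac32\Big(\|z_1\|^2-\frac{\sigma_1^2}K\Big)+\|z_2\|^2.$$

Consider $sK$ indices from the first group and $lK$ from the second, where $s+l=t$. Every eigenvalue of the restricted form is $1$, $3/2$, or one of the eigenvalues $\lambda_-\le\lambda_+$ of

$$G=\begin{pmatrix}\frac32(1-s)+s/t&\sqrt{sl}/t\\ \sqrt{sl}/t&1+l/t\end{pmatrix}.$$

Here $\operatorname{tr}G=2+\frac32(1-s)$, and

$$4t\det G-(\operatorname{tr}G)^2=(12t-16)(1-s)+\tfrac{15}4(1-s)^2\ge0.$$

It follows that $\lambda_+\le\kappa\lambda_-$ and $\lambda_-\ge(1-\omega)\operatorname{tr}G/2\ge1-\omega$. The latter bound gives $3/2\le1+\omega\le\kappa\lambda_-$.

Also, $G$ is a diagonal matrix of norm at most $3/2$ plus a rank-one matrix of norm $1$. So $\lambda_+\le5/2<\kappa$. All eigenvalue ratios on $N$ indices are therefore at most $\kappa$.

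Now take $\|\Phi z\|^2=Q(z)-\sigma_2^2/M$, which is positive semidefinite. On $N$-sparse vectors it lies between $(1-N/M)Q(z)$ and $Q(z)$. Hence $\alpha_N\ge\alpha$ for large $M$. The kernel vector $(\mathbf 1/K,-\mathbf 1/M)$ violates (2.4). □

*H. Proof of Theorem 6.1*

Let $\psi$ be $\beta_N(\Phi)$ or $\alpha_N(\Phi)$. We may assume $\psi>0$, and we put $r=\cot(\psi/2)$. Let $z\neq0$ and $z'$ be supported on a common set of $N-|T_I|$ indices outside $T_I$. In the first case let $z'$ be a sign change of $z$, and in the second let $\|z'\|=\|z\|$.

Choose $y$ supported on $T_I$ with $P\Phi z=\Phi(z+y)$. This vector is nonzero because $z+y$ is nonzero and $N$-sparse. The pair $z+y,\ z'+y$ is of the same type as $z,z'$. By Lemma 2.1,

$$\|P\Phi z'\|=\|P\Phi(z'+y)\|\le\|\Phi(z'+y)\|\le r\|\Phi(z+y)\|=r\|P\Phi z\|.$$

Applying Lemma 2.1 to $\Psi$ finishes the proof. □

*I. Proof of Theorem 6.2*

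Let $S$ be the true support, and suppose that all indices chosen so far lie in $S$. A nonzero residual then has the form $\Phi x$ with $T_x\subseteq S$. Put $\mu=\max_{i\in S}|\langle\phi_i,\Phi x\rangle|$. Since $\|\Phi x\|^2\le\|x\|_1\mu$,

$$\mu\ge\frac{\|\Phi x\|^2}{\sqrt K\,\|x\|}>0.$$

It suffices to show that $|\langle\phi_j,\Phi x\rangle|<\mu$ for every $j\notin S$. The next index then lies in $S$. It is new, because the residual is orthogonal to the columns already chosen.

Under (1) we have $\cot\alpha_{K+1}<1/\sqrt K$. Inequality (2.3) with $u=x$ and $v=e_j$ gives the claim.

Under (2), choose $r$ with $\cot(\beta_{K+1}/2)<r<1+1/\sqrt K$. Write $\phi_j=\Phi c+g$, where $T_c\subseteq S$ and $g$ is orthogonal to the columns in $S$. Apply (2.1) with $u=c$, $v=-\tau e_j$, $\nu=1/r$ and $\tau=1-1/r$:

$$(1-r^{-2})\|c\|^2+\|\Phi c\|^2+\tau^2\|g\|^2\le\|\Phi c\|^2+r^2\tau^2\|g\|^2.$$

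Thus $\|c\|\le(r-1)\|g\|<1/\sqrt K$, and so $\|c\|_1<1$. This is Tropp's exact recovery condition [17]. It gives $|\langle\phi_j,\Phi x\rangle|\le\|c\|_1\mu<\mu$.

For the example, take (A.8) with $M=1$, $r=1+1/\sqrt{K-1}$ and $a=1/r$, and divide by $a+K-1$. Inequalities (A.2) and (A.4) hold for these parameters. In the notation of Lemma A.2,

$$W\ge\xi^2+(K-1)(1-\xi)^2=\xi^2+\frac{(1-\xi)^2}{(r-1)^2}.$$

Hence $Q(z')\le r^2Q(z)$ for all sign changes, so $\cot(\beta_{K+1}/2)\le r$. For $x=(\mathbf 1,0)$, all $K+1$ columns have the same inner product with $\Phi x$. The last column can therefore be selected. □

*J. Proof of Theorem 6.3*

For orthonormal $z,z'$, the variables $\|\Phi z\|^2$ and $\|\Phi z'\|^2$ are independent and chi-squared with $m$ degrees of freedom. For $r_1>1$ and $\gamma=(r_1^2-1)/(2r_1^2)$, Chernoff's bound gives

$$\Pr\{\|\Phi z'\|\ge r_1\|\Phi z\|\}\le\big[(1-\gamma)(1+\gamma r_1^2)\big]^{-m/2}=\Big(\frac{2r_1}{1+r_1^2}\Big)^m.$$

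On each support of size $N$, the set of orthonormal pairs has an $\eta$-net of size at most $(1+3/\eta)^{2N}$, consisting of orthonormal pairs. Suppose that the condition number on this support exceeds $r=\cot(\alpha/2)$. Approximating the two extreme singular vectors gives a pair in the net with $\|\Phi z'\|\ge r_1\|\Phi z\|$, where $r_1=(1-\eta)/(r^{-1}+\eta)$. For small $\eta$ we have $r_1>1$, and Lemma 2.1 gives

$$\Pr\{\alpha_N<\alpha\}\le\Big(\frac{ep}N\Big)^N\Big(1+\frac3\eta\Big)^{2N}\Big(\frac{2r_1}{1+r_1^2}\Big)^m.$$

As $\eta\to0$, the last base tends to $\sin\alpha$. For a sufficiently small fixed $\eta$, condition (6.1) bounds the right side by $\exp\{O(N)-(\varepsilon/2)N\log(p/N)\}$, which tends to zero. □

## REFERENCES

[1] A. Juditsky and A. Nemirovski, "On verifiable sufficient conditions for sparse signal recovery via $\ell_1$ minimization," arXiv:0809.2650.

[2] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

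[3] T. T. Cai and A. Zhang, "Sparse representation of a polytope and recovery of sparse signals and low-rank matrices," *IEEE Trans. Inf. Theory*, vol. 60, 2014; arXiv:1306.1154.

[4] M. E. Davies and R. Gribonval, "Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[5] R. Zhang and S. Li, "A proof of conjecture on restricted isometry property constants $\delta_{tk}$ $(0<t<4/3)$," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[6] L.-H. Chang and J.-Y. Wu, "Achievable angles between two compressed sparse vectors under norm/distance constraints imposed by the restricted isometry property: A plane geometry approach," arXiv:1202.1144.

[7] E. D. Livshitz and V. N. Temlyakov, "Sparse approximation and recovery by greedy algorithms," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[8] V. N. Temlyakov, "Sparse approximation and recovery by greedy algorithms in Banach spaces," arXiv:1303.6811.

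[9] D. L. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, vol. 22, 2009.

[10] M. Lin and G. Sinnamon, "The generalized Wielandt inequality in inner product spaces," arXiv:1201.6294.

[11] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[12] T. Cheng, "Restricted conformal property of compressive sensing," arXiv:1408.5543.

[13] G. Lecué and S. Mendelson, "Sparse recovery under weak moment assumptions," arXiv:1401.2188.

[14] Q. Mo, "A sharp restricted isometry constant bound of orthogonal matching pursuit," arXiv:1501.01708.

[15] J. D. Blanchard, C. Cartis, and J. Tanner, "Compressed sensing: How sharp is the restricted isometry property?" *SIAM Review*, vol. 53, 2011.

[16] Z. Dong, T. Jiang, T. Pham, and J. Yao, "Extreme principal minors of Wishart and deformed GOE matrices," arXiv:2608.13154.

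[17] J. A. Tropp, "Greed is good: Algorithmic results for sparse approximation," *IEEE Trans. Inf. Theory*, vol. 50, 2004.
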